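\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rad}{\mathrm{rad}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof}:}{ QED.\par\medskip}

\begin{document}

\title{The Price of Private Priors: Crowdsourcing from Informed Agents Who Expect Honest Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract:}
The Peer Truth Serum estimates a distribution of opinions by publishing the histogram of past reports and rewarding agreement on rare answers. Faltings, Jurca and Radanovic showed that the histogram can fail to converge to the truth when agents have different priors. We determine how much accuracy must be lost. As in their counterexample, agents have informed priors and self-predicting belief updates, and best respond to peers whom they believe to be honest. With three answers, the smallest achievable worst-case limiting error in total variation is $1/4$, and the Peer Truth Serum attains it. For any number of answers the smallest error is at most $1/e$, and it tends to $1/e$ as that number grows, while the error of the Peer Truth Serum tends to $1/2$. The lower bounds cover all adaptive payment functions and estimators, even if the center is shown every agent's posterior. A simple change to the published distribution attains the constant $1/e$ asymptotically, in expectation, for polls of known length.

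\section{Introduction}

Two visitors to a review site may agree that a hotel has too many five-star ratings and too few one-star ratings, and still disagree about the size of either mistake. Both know something that the site does not. If the site pays them for their reports, each will use this knowledge in her own way.

We consider a {\em center} that wants to learn the distribution $Q$ of the observations made by a crowd of {\em agents}. It cannot check a report, so it pays each agent by comparing her report with that of a peer. The Peer Truth Serum (PTS) of Faltings, Jurca and Radanovic~\cite{FJR} publishes the histogram $R$ of earlier reports, and pays $1/R[r]$ for a report $r$ that matches the peer's. Agents sometimes lie under this rule. The analysis in~\cite{FJR} rests on their priors being {\em informed}: wherever a prior differs from $R$, it differs in the direction of $Q$.

When agents share one informed prior, PTS has an equilibrium in which $R$ converges to $Q$. When priors are private, the same is true for two answers. For three answers, \cite{FJR} exhibits agents who best respond to honest peers and keep the histogram away from $Q$ forever.

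This leaves a designer with several questions. How large can the bias be? Could a better estimator remove it? Could the center do better by paying differently, or by publishing something other than the histogram? We answer these questions for the same kind of agents.

\section{Related Work}

Peer prediction~\cite{MRZ} requires the center to know the agents' common beliefs, and the Bayesian truth serum~\cite{Prelec} replaces this knowledge by a second report. Witkowski and Parkes~\cite{WP} allow private priors by questioning each agent both before and after her observation. Mechanisms that ask only for the observation cannot be truthful for all beliefs~\cite{RF13}, and the belief restrictions that make truthfulness possible are characterized in~\cite{FW}. More recently, Qiu, Carroll and Allen~\cite{QCA} study peer prediction among language models whose priors differ by bounded ratios.

A second line of work asks only for an accurate aggregate. It begins with the polls of Jurca and Faltings~\cite{JF08} and includes PTS. Radanovic and Faltings~\cite{RF18} let the center experiment with the parameter $R$, and obtain accurate aggregates from agents who have a common belief model. Our mechanisms also experiment with $R$, but our agents have no common model. The result closest to ours is Proposition~8 of~\cite{FJR}, the counterexample mentioned above. It concerns the histogram of reports and does not determine the worst-case error. Its idea, a value whose frequency oscillates around the truth and passes on reports, reappears in Example~\ref{ex:three} and Theorem~\ref{thm:pts}.

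Posterior beliefs are known not to identify the state of the world in general~\cite{PSM}, and Libgober~\cite{Libgober} discusses how private priors obstruct the identification of an information structure. In our problem the center can influence the beliefs it faces, since they must be informed relative to whatever it publishes.

We borrow several tools. Our hard distributions are the weights of the Shapley value~\cite{Shapley}. The nearly shift-invariant levels in the lower bound resemble those of Rubinstein's electronic mail game~\cite{Rubinstein}. The constant $1/e$ arises in our upper bounds through the same kind of recurrence as in online matching~\cite{KVV} and the continuous greedy algorithm~\cite{CCPV}.

\section{Contributions}

All our results concern agents with private informed priors and self-predicting updates who best respond to honest peers. Errors are measured in total variation, and $N$ is the number of answers.

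The first contribution is a lower bound for every mechanism in this setting (Theorem~\ref{thm:lower}). We construct populations whose true distributions are far apart, but whose posteriors have exactly the same law whatever the center publishes. This forces an error of $1/4$ for $N\ge3$, and of $1/e-O(1/\log N)$ for large $N$.

The second is a matching upper bound. The PTS payment, with a different rule for publishing and estimating, has limiting error at most $1/e$ for every $N$ (Theorem~\ref{thm:upper}). That mechanism is not practical, so we also give a simple one whose expected error after a known number $T$ of rounds is at most $e^{-1+1/N}+N/T$ (Theorem~\ref{thm:ascending}).

The third is an analysis of PTS itself (Theorem~\ref{thm:pts}). Its worst-case limiting error is exactly $1/4$ for $N=3$, and tends to $1/2$ as $N$ grows with the number of agents per round fixed. It is therefore optimal for three answers and suboptimal for many.

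\section{Setting}

Observations lie in a set $X$ of $N\ge2$ values. We write $\Delta(X)$ for the fully mixed distributions on $X$ and $\bar\Delta(X)$ for all distributions. The true distribution is an unknown $Q\in\Delta(X)$. For $A\subseteq X$ we put $Q[A]=\sum_{x\in A}Q[x]$. The total variation distance is
\[
d(C,Q)=\sum_x (Q[x]-C[x])^+=\sum_x (C[x]-Q[x])^+ ,
\]
which is half of the $L_1$ distance used in~\cite{FJR}.

\subsection{Mechanisms}

In each round $t=1,2,\ldots$, a fixed number $M\ge2$ of new agents arrive.

\begin{definition}
A {\em mechanism} starts round $t$ by publishing a distribution $R^t\in\Delta(X)$ and a payment function $\tau^t(r,rr)$ of an agent's report $r\in X$ and a peer's report $rr\in X$. It ends the round with an estimate $\hat Q^t\in\bar\Delta(X)$. These choices may depend on all reports received so far and on private random coins.
\end{definition}

The {\em PTS payment} for $R$ is $1/R[r]$ if $r=rr$, and $0$ otherwise. Let $H^t[x]$ be one plus the number of reports of $x$ in the first $t$ rounds, and let $n_t=N+Mt$. The {\em Peer Truth Serum} publishes $R^t=H^{t-1}/n_{t-1}$, uses the PTS payment, and estimates $\hat Q^t=H^t/n_t$.

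A value $x$ is {\em under-reported} if $R[x]<Q[x]$, {\em over-reported} if $R[x]>Q[x]$, and {\em tied} otherwise. The set of under-reported values is $U(Q,R)$.

\subsection{Agent Beliefs}

An agent's {\em type} consists of a prior $Pr\in\Delta(X)$ about a peer's observation, and a posterior $Pr[\cdot|o]\in\Delta(X)$ for each observation $o$ she might make. We take both of the following conditions from~\cite{FJR}.

\begin{definition}
A type is {\em admissible} for $(Q,R)$ if its prior is {\em informed},
\[
(R[x]-Q[x])(R[x]-Pr[x])\ge0\quad\mbox{for all }x,
\]
and its update is {\em self-predicting},
\[
Pr[o|o]/Pr[o]>Pr[x|o]/Pr[x]\quad\mbox{for all $o$ and all }x\ne o .
\]
\end{definition}

A {\em population} for $Q$ is a rule, possibly randomized, that uses the history and $R^t$ to choose types admissible for $(Q,R^t)$ for the agents of round $t$. Their observations are drawn afterwards, independently from $Q$. In particular, a prior cannot depend on the observation.

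\subsection{Solution concept}

An agent believes that her peer is honest. After observing $o$, she reports a value $r$ that maximizes $\sum_x Pr[x|o]\,\tau^t(r,x)$. She resolves indifference by a fixed order on $X$, so a constant payment does not count as eliciting the truth.

This is the behavior in the proof of Proposition~8 of~\cite{FJR}, where each agent supposes that the others have prior $R$ and are therefore truthful. Her belief about the others may be wrong. We make no claim about equilibria in which agents use their own priors to coordinate, such as the one in Proposition~7 of~\cite{FJR} where all report the first under-reported value.

\section{Properties of incentive mechanisms}

\subsection{Limiting error}

We measure how far a mechanism is from being asymptotically accurate.

\begin{definition}
The {\em limiting error} of a mechanism is the least $\epsilon$ such that, for every $Q$ and every population for $Q$,
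\[
\limsup_{t\to\infty}d(\hat Q^t,Q)\le\epsilon\quad\mbox{almost surely.}
\]
The {\em price of private priors} $\epsilon^*_N$ is the infimum of the limiting error over all mechanisms with $N$ answers.
\end{definition}

\subsection{Lies under the PTS payment}

Our upper bounds use a single fact about the agents. It follows from a comparison of prior ratios that appears in the proof of Proposition~7 of~\cite{FJR}.

\begin{lemma}\label{lem:closed}
Under the PTS payment, every admissible type has a set $A\subseteq X$ that contains all under-reported values and no over-reported value, such that an observation in $A$ leads to a report in $A$.
\end{lemma}
\begin{proof}
Let $A=U(Q,R)\cup\{x:Pr[x]>R[x]\}$. By informedness, $A$ contains no over-reported value, and $Pr[o]\ge R[o]$ for $o\in A$. If $o\in A$ leads to a report $r\neq o$, then $Pr[r|o]/R[r]\ge Pr[o|o]/R[o]$. Self-prediction then gives $Pr[r]/R[r]>Pr[o]/R[o]\ge1$, so $r\in A$.
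\end{proof}

For the lower bounds we need a supply of informed priors. Fix $Q$, $R$ and a linear order on $X$ in which the under-reported values come last. A {\em tilt} for this order is a strictly increasing $f:X\to[-1,1]$ with $\sum_xR[x]f(x)=0$ that, unless $R=Q$, is positive on $U(Q,R)$ and negative elsewhere. Tilts exist: if $R\ne Q$, both sets are nonempty and we can scale the two parts of $f$ separately. For $0<\epsilon<1$, the prior
\begin{equation}\label{eq:tilt}
Pr[x]=R[x](1+\epsilon f(x))
\end{equation}
is fully mixed and informed.

\begin{lemma}\label{lem:realize}
Let $s:X\to X$ map $U(Q,R)$ into itself and satisfy $s(s(o))=s(o)$ for all $o$. Under the PTS payment, $s$ is the strict best response of some admissible type.
\end{lemma}
\begin{proof}
Order $X$ with the under-reported values last, and put the fixed points of $s$ last within each of the two groups. Take a tilt $f$ and a prior~\eqref{eq:tilt}. Then $f(s(o))>f(o)$ whenever $s(o)\ne o$. Let $Pr[x|o]$ be proportional to $Pr[x]L_o(x)$, where $L_o(o)=1$, $L_o(s(o))=1-\delta$ if $s(o)\ne o$, and $L_o=\delta$ elsewhere. This update is self-predicting. The expected payment for $x$ is proportional to $(1+\epsilon f(x))L_o(x)$, whose unique maximizer is $s(o)$ for small $\delta>0$.
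\end{proof}

\section{A lower bound for all mechanisms}

We begin with an example showing that the bias cannot be removed by a better estimator.

\begin{example}\label{ex:three}
Let $X=\{x,y,z\}$, $Q_1=(0.45,0.45,0.1)$ and $Q_2=(0.1,0.45,0.45)$. Suppose the center uses the PTS payment for any $R$ it likes. By Lemma~\ref{lem:realize}, the following behavior is possible.

If $R[y]<0.45$, all agents report $y$. Otherwise, each agent is with probability $7/9$ of a type that misreports the observation $y$, as $z$ under $Q_1$ and as $x$ under $Q_2$. All other reports are honest. The distribution of reports is then $(0.45,0.1,0.45)$ under both $Q_1$ and $Q_2$. The center can never distinguish them, although $d(Q_1,Q_2)=0.35$.
\end{example}

To force a larger error we hide $K$ distributions at once. Let the answers be the nonempty subsets of $\{1,\ldots,K\}$. Arrange $1,\ldots,K$ in uniformly random order, and let $o_j$ be the set consisting of $j$ and its predecessors. The distribution of $o_j$ is
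\begin{equation}\label{eq:shapley}
S_j[x]=\begin{cases}a(x)&\mbox{if }j\in x,\\0&\mbox{otherwise,}\end{cases}
\qquad a(x)=\frac{(|x|-1)!\,(K-|x|)!}{K!}.
\end{equation}
If $N>2^K-1$, we treat the remaining answers as distinct copies of the empty set, with $a(x)=0$.

Call $x$ {\em open} if $R[x]<a(x)$. Under $S_j$, the under-reported values are exactly the open sets that contain $j$. The sets $o_1,\ldots,o_K$ form a chain, so if $o_j$ is open, the largest open set of the chain also contains $j$. Reporting that set thus keeps under-reported observations under-reported for all $j$ simultaneously. The next proposition goes further: the agents of the $K$ populations can even be given the same posterior.

\begin{proposition}\label{prop:hide}
Let $B\in\Delta(X)$, $0<\eta<1$ and $Q_j=(1-\eta)S_j+\eta B$. For every $R\in\Delta(X)$ there are distributions $\Theta_1,\ldots,\Theta_K$ over types, with $\Theta_j$ concentrated on types admissible for $(Q_j,R)$, that have the following property. If a type is drawn from $\Theta_j$ and $o$ is drawn independently from $Q_j$, the law of the posterior $Pr[\cdot|o]$ does not depend on $j$.

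If $R[x]\ne Q_j[x]$ for all $j$ and $x$, the priors under $\Theta_j$ can be chosen to lie between $R$ and $Q_j$ in every coordinate.
\end{proposition}

{\bf Proof}: see Section~\ref{sec:proofs}.

Every payment function acts on an agent through her posterior, so none can separate these populations. Define
\[
c_K=\max_{1\le k<K}\ \frac kK\sum_{i=k+1}^K\frac1i .
\]

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $N\ge2^K-1$. For admissible agents who best respond to honest peers, every mechanism has limiting error at least $c_K$. Its worst-case expected error after any fixed number of rounds is also at least $c_K$. Here $c_2=1/4$, $c_3=5/18$, and $c_K\ge1/e-2/K$. Both bounds remain valid after either one of the following changes:
\begin{itemize}
\item[a)] the center is also shown each agent's posterior $Pr[\cdot|o]$;
\item[b)] every prior must lie between $R^t$ and $Q$ in every coordinate.
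\end{itemize}
\end{theorem}

{\bf Proof}: see Section~\ref{sec:proofs}.

Part a) shows that a prediction report, as in the Bayesian truth serum, would not help with these agents. Part b) shows that the bound does not depend on priors that overshoot the truth.

\section{Mechanisms with optimal error}

\subsection{An upper bound for every answer space}

Suppose the center publishes $R$ many times with the PTS payment, and receives reports with frequencies $\mu_R$. If no value is tied, Lemma~\ref{lem:closed} implies that, up to sampling error,
\begin{equation}\label{eq:test}
\mu_R[U(Q,R)]\ge Q[U(Q,R)] .
\end{equation}
This is a test that the center can apply to any candidate $Q$. The candidates that pass all such tests fit into a ball of radius $1/e$. For a nonempty $\mathcal S\subseteq\bar\Delta(X)$, let
\[
\rad(\mathcal S)=\min_{C\in\bar\Delta(X)}\ \sup_{Q\in\mathcal S}d(C,Q).
\]

\begin{proposition}\label{prop:radius}
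Let a distribution $\mu_R$ be given for every $R\in\Delta(X)$ with rational coordinates. Let $\mathcal S\subseteq\bar\Delta(X)$ be nonempty, and suppose that each $Q\in\mathcal S$ satisfies~\eqref{eq:test} for every such $R$ that differs from $Q$ in all coordinates. Then $\rad(\mathcal S)\le1/e$.
\end{proposition}

{\bf Proof}: see Section~\ref{sec:proofs}.

\begin{definition}
Enumerate the rational points of $\Delta(X)$ as $R_1,R_2,\ldots$. In stage $m$, the {\em scanning mechanism} publishes each of $R_1,\ldots,R_m$ for $m^3$ rounds, uses the PTS payment, and records the report frequencies $\mu_{m,i}$ under $R_i$. Let $\mathcal S_m$ consist of those $Q'\in\bar\Delta(X)$ for which
\[
\mu_{m,i}[U(Q',R_i)]\ge Q'[U(Q',R_i)]-1/m
\]
whenever $i\le m$ and $R_i$ differs from $Q'$ in all coordinates. Until the next stage ends, the estimate is a point $C$ attaining $\rad(\mathcal S_m)$, or an arbitrary point if $\mathcal S_m$ is empty.
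\end{definition}

\begin{theorem}\label{thm:upper}
For admissible agents who best respond to honest peers, the scanning mechanism has limiting error at most $1/e$ for every $N$. Consequently
\[
\sup_N\epsilon^*_N=\lim_{N\to\infty}\epsilon^*_N=1/e .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:closed} and Hoeffding's inequality, the true $Q$ lies outside $\mathcal S_m$ with probability at most $me^{-2m}$. Almost surely, then, $Q\in\mathcal S_m$ for all large $m$. It suffices to show that $\limsup_m\rad(\mathcal S_m)\le1/e$ on this event.

Take a subsequence along which the radius tends to its upper limit. By compactness and a diagonal argument, we may assume that $\mu_{m,i}$ converges to some $\mu_{R_i}$ for each $i$, and that the closures of the $\mathcal S_m$ converge to a set $\mathcal S$ in Hausdorff distance. Each $Q'\in\mathcal S$ is a limit of points $Q'_m\in\mathcal S_m$. If $R_i$ differs from $Q'$ in all coordinates, then for large $m$ the same holds for $Q'_m$, and $U(Q'_m,R_i)=U(Q',R_i)$. Hence $\mathcal S$ satisfies the hypothesis of Proposition~\ref{prop:radius}. The radius is continuous in Hausdorff distance, which proves the bound. The last claim follows from Theorem~\ref{thm:lower}.
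\end{proof}

\subsection{Ascending Peer Truth Serum}

Theorem~\ref{thm:upper} gives no rate of convergence. When the length of the poll is known, a much simpler mechanism comes close. It counts all reports that have not yet arrived as votes for one random answer.

\begin{definition}
The {\em Ascending Peer Truth Serum} with horizon $T$ draws a fresh uniform $z_t\in X$ in each round $t\le T$, and publishes
\[
R^t[x]=\frac{H^{t-1}[x]+M(T-t+1)\,{\bf 1}\{x=z_t\}}{n_T}.
\]
It uses the PTS payment, and its final estimate is the histogram $\hat Q^T=H^T/n_T$.
\end{definition}

The denominator is now fixed. Apart from the rounds in which a value is drawn as $z_t$, its published frequency can only rise, so it does not oscillate around the truth.

\begin{theorem}\label{thm:ascending}
For every $Q$ and every population of admissible agents who best respond to honest peers, the Ascending Peer Truth Serum satisfies
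\[
\E\, d(\hat Q^T,Q)\le e^{-1+1/N}+N/T .
\]
\end{theorem}
\begin{proof}
Put $n=n_T$, $c=1-1/N$ and $D_t=\sum_x(nQ[x]-H^t[x])^+$. The final error is $D_T/n$. Call a report $r$ in round $t$ {\em useful} if $H^{t-1}[r]\le nQ[r]$. Let $G_t$ be $MT$ minus the number of useful reports in the first $t$ rounds. We have $D_0\ge n-N=G_0$. Only useful reports reduce $D_t$, each by at most one, so $D_t\ge G_t$.

Let $V=\{x:H^{t-1}[x]<nQ[x]\}$, so that $Q[V]\ge D_{t-1}/n$. Every value in $V\setminus\{z_t\}$ is under-reported in round $t$. By Lemma~\ref{lem:closed}, an agent who observes such a value makes a report that is not over-reported, and hence useful. Given the past, the expected number of these agents is $McQ[V]\ge McG_{t-1}/n$. Therefore $\E G_t\le(1-Mc/n)\E G_{t-1}$. With $s=MT/n\le1$ we obtain $\E G_T/n\le se^{-cs}\le e^{-c}$.

Finally, a value $x$ receives at most $\min(H^T[x],nQ[x])+M-1$ useful reports. Summing over $x$ gives $MT-G_T\le n-D_T+N(M-1)$, that is, $D_T\le G_T+NM$. Since $NM/n\le N/T$, the theorem follows.
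\end{proof}

\section{Optimality of the Peer Truth Serum}

We return to the original mechanism. Its error is driven by values whose published frequency stays near the truth. Such a value can take reports from under-reported values when it is slightly too rare, and give reports to over-reported values when it is slightly too common. The rate of this transfer is at most
\[
b(Q)=\max_{U,Y,O}\ Q[U]\cdot\min\Big\{1,\ \sum_{y\in Y}\frac{Q[y]}{Q[U]+Q[y]}\Big\},
\]
where the maximum is over partitions of $X$ into $U,Y,O$ with $U$ and $O$ nonempty.

\begin{theorem}\label{thm:pts}
For admissible agents who best respond to honest peers, the Peer Truth Serum has the following properties.
\begin{itemize}
\item[a)] For every $Q$ and every population, $\limsup_t d(\hat Q^t,Q)\le b(Q)\le1/2$ almost surely.
\item[b)] Its limiting error is $0$ for $N=2$, and $1/4=\epsilon^*_3$ for $N=3$.
\item[c)] For fixed $M$, its limiting error is at least $1/2-O(N^{-1/4})$.
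\end{itemize}
\end{theorem}

{\bf Proof}: see Section~\ref{sec:proofs}.

The case $N=2$ agrees with the binary result of~\cite{FJR}. Figure~\ref{fig:summary} collects the bounds.

\begin{figure}[h]
\centering
\begin{tabular}{l|c|c}
Answers & Best mechanism & Peer Truth Serum\\
\hline
$N=2$ & $0$ & $0$\\
$N=3$ & $1/4$ & $1/4$\\
$N\ge2^K-1$ & between $c_K$ and $1/e$ & between $c_K$ and $1/2$\\
$N\to\infty$ & $1/e$ & $1/2$
\end{tabular}
\caption{Limiting error for private informed priors, self-predicting updates and best responses to honest peers.}
\label{fig:summary}
\end{figure}

\section{Conclusions}

For self-predicting agents who expect honest peers, informed priors let the center recover a share $1-1/e$ of the probability mass of $Q$, and no larger share can be guaranteed for all answer spaces. The PTS payment is enough to reach this limit. The larger error of the original mechanism comes from the way it publishes and aggregates reports.

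We have not determined $\epsilon^*_N$ for any fixed $N\ge4$. Our lower bounds also use the full freedom of the belief model: priors react to the published distribution, self-prediction may hold by an arbitrarily small margin, and updates need not come from a shared Bayesian model. A better guarantee requires some further assumption about beliefs or behavior, or further information such as the priors themselves.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:hide}}

\begin{proof}
We give each $j$ a sequence of priors, find one posterior that is self-predicting for all the observations $o_1,\ldots,o_K$ of a chain, and then make priors independent of observations.

\medskip\noindent{\em Step 1: priors.}
Put $lo(x)=\eta B[x]$ and $hi(x)=lo(x)+(1-\eta)a(x)$. Then $Q_j[x]$ is $hi(x)$ if $j\in x$, and $lo(x)$ otherwise. Give $x$ class $0$ if $R[x]\ge hi(x)$, class $1$ if $lo(x)\le R[x]<hi(x)$, and class $2$ if $R[x]<lo(x)$. The set $U_j=U(Q_j,R)$ consists of class $2$ and those members of class $1$ that contain $j$.

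Fix a linear order $\prec$ on $X$ that sorts by increasing class, and within a class by increasing cardinality. Let $\prec_j$ put $X\setminus U_j$ before $U_j$, and agree with $\prec$ within each of these sets. We claim that
\begin{equation}\label{eq:orders}
\mbox{if $x,y$ are nested, $j\in x$ and $x\prec y$, then $x\prec_j y$.}
\end{equation}
This could fail only if $x\in U_j$ and $y\notin U_j$. As $x\prec y$, both would then have class $1$, and so $x\subset y$. But then $j\in y$, which gives $y\in U_j$.

Take a tilt $f_j$ for $(Q_j,R)$ and the order $\prec_j$. Choose $g\in(0,1]$ such that $|f_j(x)-f_j(y)|\ge g$ for all $j$ and all $x\ne y$. Fix $0<\delta\le g/16$. The prior of {\em level} $n\ge1$ is
\[
Pr_{j,n}[x]=R[x](1+\delta^nf_j(x)).
\]
It is informed for $(Q_j,R)$. If there are no ties, we take $\delta$ so small that $\delta R[x]<|Q_j[x]-R[x]|$ for all $j,x$. All these priors then lie between $R$ and $Q_j$.

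\medskip\noindent{\em Step 2: a posterior for each chain.}
Fix an ordering $\pi$ of $1,\ldots,K$, with its distinct nested sets $o_1,\ldots,o_K$. Let $k_j\in\{1,\ldots,K\}$ be the rank of $o_j$ among these sets under $\prec$. For $n\ge1$, let $P_{\pi,n}[x]$ be proportional to $R[x]\ell(x)$, where
\[
\ell(o_j)=1-\tfrac g4\,\delta^{\,n+k_j}\quad(1\le j\le K),\qquad \ell(x)=\tfrac12\quad\mbox{for all other }x.
\]
We show, for every $j$, that updating $Pr_{j,n+k_j}$ to $P_{\pi,n}$ is self-predicting for the observation $o_j$. With $\epsilon=\delta^{\,n+k_j}\le1/16$, we need
\begin{equation}\label{eq:sp}
\frac{\ell(o_j)}{\ell(y)}>\frac{1+\epsilon f_j(o_j)}{1+\epsilon f_j(y)}\qquad\mbox{for all }y\ne o_j .
\end{equation}
There are two cases.
\begin{itemize}
\item Suppose $y=o_i$ with $k_i>k_j$. By~\eqref{eq:orders}, $f_j(y)\ge f_j(o_j)+g$, so the right side of~\eqref{eq:sp} is at most $1-g\epsilon/2$. The left side is at least $\ell(o_j)=1-g\epsilon/4$.
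\item Otherwise, either $y=o_i$ with $k_i<k_j$ and $\ell(y)\le1-g\epsilon/(4\delta)$, or $\ell(y)=1/2$. In both situations $\ell(y)\le1-4\epsilon$. Since $\ell(o_j)\ge1-\epsilon/4$, the left side exceeds $1+3\epsilon$. The right side is at most $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$.
\end{itemize}
For each $x\in X$, we also define $P_x$ by doubling the coordinate $x$ of $R$ and normalizing. As $(1+\delta)/(1-\delta)<2$, updating any of the priors $Pr_{j,n}$ to $P_x$ is self-predicting for the observation $x$.

\medskip\noindent{\em Step 3: independence.}
The level $n+k_j$ is correlated with $o_j$. We use the component $\eta B$ to cancel this correlation. Choose $\rho\in(0,1)$ with $\rho^{-K}\le1+\eta\min_xB[x]$. Let $\alpha(n)=(1-\rho)\rho^{n-1}$ for $n\ge1$, and $\alpha(n)=0$ otherwise. For each $j$ we generate a triple (level, observation, posterior) by one of two branches.

With probability $1-\eta$, draw $\pi$ uniformly and $n$ independently from $\alpha$, and output $(n+k_j,o_j,P_{\pi,n})$. Let $m_j(n',x)$ be the probability of taking this branch and obtaining level $n'$ and observation $x$. Since $\alpha(n'-k)\le\rho^{-K}\alpha(n')$ for $1\le k\le K$,
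\[
m_j(n',x)\le(1-\eta)S_j[x]\,\rho^{-K}\alpha(n')\le Q_j[x]\,\alpha(n').
\]
The remainder $r_j(n',x)=Q_j[x]\alpha(n')-m_j(n',x)$ is therefore nonnegative, and $\sum_{n'}r_j(n',x)=\eta B[x]$. In the second branch, output $(n',x,P_x)$ with unconditional probability $r_j(n',x)$.

Level and observation are now independent, with laws $\alpha$ and $Q_j$. The posterior is a random $P_{\pi,n}$ with probability $1-\eta$, and is $P_x$ with probability $\eta B[x]$. This law does not involve $j$.

To draw a type from $\Theta_j$, draw $n'$ from $\alpha$ and take the prior $Pr_{j,n'}$. For each $x$, draw $Pr[\cdot|x]$ from the conditional law of the posterior given level $n'$ and observation $x$. This type is admissible by Steps 1 and 2. Together with an independent observation from $Q_j$, it reproduces the law of the triple.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We first show that no $C\in\bar\Delta(X)$ is close to all the $S_j$. By~\eqref{eq:shapley}, $\sum_{|x|=i}a(x)=1/i$ for $1\le i\le K$. For $1\le k<K$,
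\begin{align*}
\frac1K\sum_j\big(1-d(C,S_j)\big)
&=\sum_x\frac{|x|}K\min(C[x],a(x))\\
&\le\sum_x\Big(\frac kK\,C[x]+\frac{(|x|-k)^+}K\,a(x)\Big)\\
&=\frac kK+\sum_{i=k+1}^K\frac{i-k}{Ki}
=1-\frac kK\sum_{i=k+1}^K\frac1i .
\end{align*}
Since $d(Q_j,S_j)\le\eta$, it follows that
\begin{equation}\label{eq:far}
\frac1K\sum_jd(C,Q_j)\ge c_K-\eta\qquad\mbox{for every }C.
\end{equation}

Let the population for $Q_j$ draw types independently from the distribution $\Theta_j$ that Proposition~\ref{prop:hide} provides for the current $R^t$. Each report is a function of the posterior and of $\tau^t$. By induction on $t$, the joint law of the published distributions, payments, posteriors, reports and estimates is the same for all $j$. This is also true when the center sees the posteriors.

Apply~\eqref{eq:far} with $C=\hat Q^t$ under this common law. For each $t$, some $j$ has expected error at least $c_K-\eta$. If the limiting error is $\epsilon$, then almost surely $\limsup_td(\hat Q^t,Q_j)\le\epsilon$ for all $j$ at once, so $\epsilon\ge c_K-\eta$. Letting $\eta\to0$ proves both bounds, and part a).

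For part b), choose $B$ with $B[x]\ne a(x)$ for all $x$. Each $Q_j[x]$ is then a nonconstant affine function of $\eta$. Once its coins are fixed, a mechanism can publish only countably many distributions, because there are countably many finite histories of reports. Only countably many $\eta$ produce a tie between one of these distributions and some $Q_j$. By Fubini's theorem, for almost every $\eta$ there is almost surely no tie. We take such an $\eta$ arbitrarily small and use the last part of Proposition~\ref{prop:hide}. At a tied $R$, which is almost surely never published, the agents may be given the prior $R$.

Taking $k=1$ gives the stated values of $c_2$ and $c_3$. In general, $\sum_{i=k+1}^K1/i\ge\ln(K/k)-1/k$. The function $\theta\ln(1/\theta)$ equals $1/e$ at $\theta=1/e$, and has derivative in $[-1,0]$ on $[1/e,1]$. Taking $k=\lceil K/e\rceil$ gives $c_K\ge1/e-2/K$.
\end{proof}

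\subsection{Proof of Proposition~\ref{prop:radius}}

\begin{proof}
The radius of $\mathcal S$ is the supremum of the radii of its finite subsets, so we may assume that $\mathcal S$ is finite. Since $d(C,Q)$ is convex in $C$, the minimax theorem gives a random $Q\in\mathcal S$ with
\[
\omega:=\rad(\mathcal S)=\min_{C\in\bar\Delta(X)}\E\,d(C,Q).
\]
Assume $\omega>0$ and fix a minimizer $C$ of this expectation. Put
\[
p_x=\Prob(Q[x]\ge C[x]),\qquad q_x=\Prob(Q[x]>C[x]).
\]
If $C[y]>0$ and $x\ne y$, moving a small mass $\epsilon$ from $y$ to $x$ changes $\E\,d(C,Q)$ by $\epsilon(p_y-q_x)$. By minimality,
\begin{equation}\label{eq:foc}
q_x\le p_y\qquad\mbox{whenever }C[y]>0,\ x\ne y .
\end{equation}

Let $W\ne X$ be a nonempty subset of the support of $C$. There are rational $R\in\Delta(X)$ arbitrarily close to $C$ with $R<C$ on $W$ and $R>C$ off $W$. If $R$ is close enough, it has no tie with any $Q\in\mathcal S$, and
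\[
U(Q,R)=\{x\in W:Q[x]\ge C[x]\}\cup\{x\notin W:Q[x]>C[x]\}.
\]
In particular $Q[U(Q,R)]=d(C,Q)+C[U(Q,R)]$. Taking expectations in~\eqref{eq:test} and using~\eqref{eq:foc}, we obtain
\begin{equation}\label{eq:W}
\omega+\sum_{x\in W}C[x]p_x\le\sum_{x\in W}\mu_R[x]p_x+\sum_{x\notin W}\mu_R[x]q_x\le\max_{x\in W}p_x .
\end{equation}

If $C$ were supported on one point, \eqref{eq:W} would give $\omega\le0$. So we may label its support $1,\ldots,n$, with $n\ge2$ and $p_1\le\cdots\le p_n$. Put $b_i=C[i]p_i$ and $F_k=\omega+b_1+\cdots+b_k$, with $F_0=\omega$. Applying~\eqref{eq:W} to the sets $\{1,\ldots,k\}$ and to $\{1,\ldots,n-2,n\}$ gives
\[
p_k\ge F_k\quad(1\le k\le n-1),\qquad p_n\ge F_{n-2}+b_n .
\]
All $p_i$ are thus positive, and
\[
1=\sum_{i=1}^n\frac{b_i}{p_i}\le\sum_{k=1}^{n-2}\frac{b_k}{F_k}+\frac{b_{n-1}}{F_{n-2}+b_{n-1}}+\frac{b_n}{F_{n-2}+b_n}.
\]
Each term $b_k/F_k$ is at most $\ln(F_k/F_{k-1})$. Let $\beta=(b_{n-1}+b_n)/2$. By concavity of $b\mapsto b/(F_{n-2}+b)$ and then convexity of $1/z$, the last two terms add up to at most
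\[
\frac{2\beta}{F_{n-2}+\beta}\le\int_{F_{n-2}}^{F_{n-2}+2\beta}\frac{dz}z=\ln\frac{F_n}{F_{n-2}} .
\]
Hence $1\le\ln(F_n/\omega)$. Finally, $\omega=\E\sum_x(C[x]-Q[x])^+\le\sum_xC[x](1-p_x)$, which says that $F_n\le1$. Therefore $\omega\le1/e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pts}}

We first bound the effect of a single agent.

\begin{lemma}\label{lem:weights}
For each partition of $X$ into $U,Y,O$ with $U$ and $O$ nonempty, there is a function $w:X\to[0,1]$, equal to $0$ on $U$ and to $1$ on $O$, with the following property. Whenever all of $U$ is under-reported and all of $O$ is over-reported, the report $r$ of any admissible type under the PTS payment satisfies $\E_{o\sim Q}[w(r)-w(o)]\le b(Q)$.
\end{lemma}
\begin{proof}
Let $u=Q[U]$. The choice $w=1$ on $Y$ gives the bound $u$.

Now consider $w(y)=Q[y]/(u+Q[y])$ for $y\in Y$, so that $uw(y)=Q[y](1-w(y))$. The set $A$ of Lemma~\ref{lem:closed} satisfies $U\subseteq A\subseteq U\cup Y$. Let $a$ maximize $w$ on $A$. An observation in $U$ gains at most $w(a)$. The observation $a$ and the observations in $O$ gain nothing. Any other $y\in Y$ gains at most $1-w(y)$. Thus
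\[
\E[w(r)-w(o)]\le uw(a)+\sum_{y\in Y\setminus\{a\}}Q[y](1-w(y))=u\sum_{y\in Y}w(y).
\]
The better of the two choices of $w$ proves the lemma.
\end{proof}

\noindent{\bf Parts a) and b).}

\begin{proof}
Let $Z^t=H^t-n_tQ$. Subtract from each increment of $Z^t$ its expectation given the past and the types of that round. The result is a martingale with bounded increments, so it is almost surely $o(t)$. Fix an outcome where this holds, and times $t_i\to\infty$ along which the error tends to its upper limit.

By the Arzel\`a--Ascoli theorem, a subsequence of the linearly interpolated paths $s\mapsto Z^{st_i}/(Mt_i)$ converges uniformly on $[0,1]$ to a Lipschitz path $\phi$ with $\phi(0)=0$. The upper limit of the error is $\Phi(1)$, where $\Phi(s)=\sum_x\phi_x(s)^+$.

For almost every $s$, the path $\phi$ is differentiable and $\phi'_x(s)=0$ for each $x$ with $\phi_x(s)=0$. This is because zeros at which the derivative is nonzero are isolated, hence countable. At such an $s$, let $U,Y,O$ be the sets where $\phi_x(s)$ is negative, zero and positive. If $Y=X$, then $\Phi'(s)=0$.

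Otherwise $U$ and $O$ are both nonempty, since the coordinates of $\phi$ sum to zero. For the function $w$ of Lemma~\ref{lem:weights} we then have $\Phi'(s)=\langle w,\phi'(s)\rangle$. For small $h>0$ and large $i$, all of $U$ is under-reported and all of $O$ is over-reported in the rounds between $st_i$ and $(s+h)t_i$. In each of these rounds, the conditional expected increment of $\langle w,Z^t\rangle$ is at most $Mb(Q)$. The martingale vanishes in the limit, so $\langle w,\phi(s+h)-\phi(s)\rangle\le hb(Q)$. Thus $\Phi'\le b(Q)$ almost everywhere, and $\Phi(1)\le b(Q)$.

Each term in the maximum defining $b(Q)$ is at most $\min(Q[U],Q[Y])\le1/2$. For $N=2$ the set $Y$ is empty, and $b(Q)=0$. For $N=3$ it has at most one element $y$, and
\[
\frac{Q[U]\,Q[y]}{Q[U]+Q[y]}\le\frac{Q[U]+Q[y]}4\le\frac14 .
\]
Theorem~\ref{thm:lower} with $K=2$ supplies the matching lower bound.
\end{proof}

\noindent{\bf Part c).}

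\begin{proof}
Let $k=N-2$ be large, $\gamma=k^{-1/4}$ and $X=\{x,y_1,\ldots,y_k,z\}$. Choose numbers $m_i\in(0,1/k]$ with sum $m\in[\frac12-2\gamma,\frac12-\gamma]$, such that $1,m_1,\ldots,m_k$ are linearly independent over the rationals. Set
\[
Q[z]=\tfrac12,\qquad Q[y_i]=m_i,\qquad Q[x]=\tfrac12-m\le2\gamma .
\]

After round $t$, say that $y_i$ has $(\lceil n_tm_i\rceil-H^t[y_i])^+$ {\em vacancies}, and let $L_t$ be the total number of vacancies. Since counts are integers, $y_i$ is under-reported in round $t+1$ exactly when it has a vacancy. In that round, assign $\min(M,L_t)$ agents to distinct vacancies, and use these strategies:
\begin{itemize}
\item an assigned agent who observes $z$ reports the value of her vacancy;
\item any agent who observes a $y_i$ without a vacancy reports $x$;
\item all other reports are honest.
\end{itemize}
Each agent's strategy meets the conditions of Lemma~\ref{lem:realize}, so some population produces this behavior. We show that few values have vacancies in an average round.

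Let $s_t$ be the number of assigned agents who observe $z$ in round $t+1$. Its conditional mean is $\min(M,L_t)/2$. Put
\[
\xi_t=\sum_i\big(\lceil n_tm_i\rceil-n_tm_i-\tfrac12\big).
\]
The sum of the ceilings grows by $Mm+\xi_{t+1}-\xi_t$ in round $t+1$, so $L_{t+1}\le L_t-s_t+Mm+\xi_{t+1}-\xi_t$. Hence $V_t=(L_t-\xi_t)^+$ satisfies $V_{t+1}\le|V_t+Mm-s_t|$. Conditionally on the first $t$ rounds,
\begin{align*}
\E[V_{t+1}^2-V_t^2]&\le2V_t\big(Mm-\tfrac12\min(M,L_t)\big)+M^2\\
&\le-2M\gamma V_t+MV_t\,{\bf 1}\{L_t<M\}+M^2\\
&\le-2M\gamma V_t+M|\xi_t|+2M^2 .
\end{align*}

Weyl's theorem~\cite{Weyl} states that the integer multiples of a vector are equidistributed modulo one if its coordinates, together with $1$, are linearly independent over the rationals. Applied to $(Mm_1,\ldots,Mm_k)$, it shows that the time average of $\xi_t^2$ tends to $k/12$. The time average of $|\xi_t|$ is therefore eventually at most $\sqrt k$. Summing the drift inequality and using $L_t\le V_t+|\xi_t|$ gives
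\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E L_t\le\frac{2M+\sqrt k}{2\gamma}+\sqrt k=O(k^{3/4}).
\]

The values with vacancies have total probability at most $L_t/k$. Each agent of round $t+1$ thus reports $x$ with conditional probability at least $m-L_t/k$. It follows that
\[
\liminf_T\E\,d(\hat Q^T,Q)\ge\liminf_T\E\,\hat Q^T[x]-Q[x]\ge\tfrac12-O(k^{-1/4}).
\]
The error is bounded, so by the reverse Fatou lemma the limiting error is at least this large.
\end{proof}

\end{document}
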